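\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Joint Secrecy over the $K$-Transmitter Multiple Access Channel with Independent Interleavers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint secrecy region of Chen, Koyluoglu and Vinck is obtained from $K$ independently drawn codebooks with i.i.d.\ codewords. We ask what can be gained if the codebooks are arbitrary but cannot be aligned with one another. In our model, the symbols of each transmitter pass through a separate uniformly random interleaver of depth $d$, known to the receiver and the eavesdropper but not to the encoders. For every memoryless channel with finite alphabets, we show that the secrecy sum capacity exceeds the single-letter sum rate of Chen, Koyluoglu and Vinck by at most $O(d^{-1/5}\log^{3/2}d)$, even if the transmitters cooperate fully. If the receiver is less noisy than the eavesdropper for independent inputs, the entire capacity region converges to their region as $d\to\infty$. Interleaving is essential. We give a binary-input channel whose single-letter sum rate is zero, and whose secrecy sum capacity is at least $1/8$ without interleaving and of exact order $d^{-1/2}$ with it.
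\end{abstract}

\section{Introduction}
The secrecy capacity of a point-to-point channel was found by Wyner \cite{Wyner} in the degraded case and by Csisz\'ar and K\"orner \cite{CK} in general. For the multiple access channel (MAC) with an external eavesdropper, early results are due to Tekin and Yener \cite{TY} and to Ekrem and Ulukus \cite{EU}. Chen, Koyluoglu and Vinck \cite{CKV} gave a single-letter achievable region for any number $K$ of transmitters under joint secrecy. Regions of this form are also achievable under strong secrecy \cite{YA,XWC}, and a version with entangled transmitters appears in \cite{ZW}. These works have no matching converse for general channels, even for the sum rate. The difficulty is that the achievable rates use independent auxiliary random variables, whereas the converse argument of \cite{CK} conditions on channel outputs, which makes the inputs dependent.

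The random code of \cite{CKV} has two features. Given the time-sharing sequence, the symbols within each codebook are drawn independently, and the $K$ codebooks are independent of one another. The conditional entropy bound of \cite{CKV} uses both. Which of the two limits the rates? To separate them, we let each transmitter use an arbitrary code and then shuffle its symbols by its own random interleaver, as in interleave-division multiple access \cite{IDMA}. Each code keeps all of its internal structure, and the eavesdropper knows the codes and the interleavers. Only the alignment between different codes is lost.

For channels with finite alphabets, we prove the following as the interleaver depth $d$ grows.
\begin{itemize}
\item For every channel, the secrecy sum capacity tends to the sum rate of \cite{CKV}. This remains true if one encoder controls all $K$ inputs. In the limit, shared messages, shared randomness and entanglement therefore add nothing to the sum rate.
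\item For every channel, all $2^K-1$ inequalities of \cite{CKV} become necessary, provided that the auxiliary random variables may be chosen separately for each inequality. If the receiver is less noisy for independent inputs, and in particular if the channel is degraded, the capacity region tends to the region of \cite{CKV}.
\item The same limits bound every ensemble of independent, permutation-invariant codebooks with time sharing.
\end{itemize}
We also give a channel on which aligned codes beat the region of \cite{CKV}, and still do so under frame asynchronism. Two questions are left open. We do not determine the entire limiting region for all channels, and we only place the worst-case exponent of convergence between $1/5$ and $1/2$.

The closest result we know is that of Bandemer, El Gamal and Kim \cite{BEK}, who found the best rates of random code ensembles on interference networks. Their ensembles consist of i.i.d.\ codewords with superposition and time sharing, and there is no secrecy constraint. Here the individual codes are unrestricted. The asynchronous MAC \cite{HH} uses shifts in place of permutations, and in the permutation MAC \cite{LM} the receiver does not know the permutation.

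Our proof combines the telescoping argument of \cite{CK} with the fact that revealing a few symbols weakens the dependence among the others. This fact goes back to the wringing technique \cite{Dueck,Ahlswede}. We use the form known as pinning \cite{Montanari,RT}, which was combined with interpolation on random graphs in \cite{CKPZ}. Secrecy requires a further step, because the auxiliary random variables must be made independent as well as the inputs. For this we pin a second time, revealing posterior distributions in place of symbols, and show that doing so costs little.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:bound} bounds the receiver's information advantage over one interleaver window, and Section~\ref{sec:main} derives the capacity results from that bound. Section~\ref{sec:example} contains the example. Two single-letter lemmas are proved in Appendix~\ref{app}.

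\section{Preliminaries}\label{sec:model}
Let $\cK=[1:K]$, and let $W=p(y,z|x_1,\dots,x_K)$ be a memoryless channel with output $Y$ at the legitimate receiver and $Z$ at the eavesdropper. All channel and auxiliary alphabets are finite, and logarithms are to base $2$. Fix a number $a\geq\sum_{i}|\cX_i|$, so that an input tuple has entropy at most $a$. Constants hidden in $O(\cdot)$ depend only on $a$. We write $\|\cdot\|$ for total variation distance and $H_b$ for binary entropy. For $\cJ\subseteq\cK$ we put $\cJ^c=\cK\setminus\cJ$, $V_{\cJ}=(V_i)_{i\in\cJ}$ and $R(\cJ)=\sum_{i\in\cJ}R_i$.

A code of length $n$ has independent uniform messages $M_i$ of rates $R_i$, $K$ stochastic encoders with independent private randomness, and one decoder. A rate tuple is \emph{achievable under joint secrecy} if, along some sequence of codes, the error probability and the leakage rate $\frac1n I(M_{\cK};Z^n)$ both tend to zero. The capacity region is the closure of the set of such tuples. We use the following result.

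\begin{theorem}[{\cite[Theorem 7 and Lemma 10]{CKV}}]\label{thm:ckv}
For a distribution $p(q)\prod_i p(v_i|q)p(x_i|v_i)$, the set function
\begin{equation}\label{eq:f}
f(\cJ)=I(V_{\cJ};Y|V_{\cJ^c},Q)-I(V_{\cJ};Z|Q)
\end{equation}
is submodular. Let $\Rin$ be the closure of the set of tuples $R\geq0$ that, for some such distribution, satisfy $R(\cJ)\leq f(\cJ)$ for all $\cJ\subseteq\cK$. Then $\Rin$ is contained in the capacity region of $W$.
\end{theorem}

\begin{definition}\label{def:Wd}
The interleaved channel $W_d$ takes as input an array $\bX=(X_{i,j})$, $i\in\cK$, $j\in[1:d]$, whose $i$-th row comes from transmitter $i$. It draws independent uniform permutations $\Pi=(\Pi_1,\dots,\Pi_K)$ of $[1:d]$, and in slot $t\in[1:d]$ it applies $W$ to
\[
\tX_t=(\tX_{1,t},\dots,\tX_{K,t}),\qquad \tX_{i,t}=X_{i,\Pi_i(t)}.
\]
The receiver obtains $(Y^d,\Pi)$ and the eavesdropper obtains $(Z^d,\Pi)$.
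\end{definition}

Thus $W_d$ is again a memoryless MAC with an eavesdropper, and $W_1=W$. We call one use of $W_d$ a \emph{window}, and we write $\Pi(t)=(\Pi_i(t))_{i\in\cK}$. Let $\mathcal{C}_d$ be the capacity region of $W_d$ divided by $d$, and let $C_d$ be the largest sum rate in $\mathcal{C}_d$. Let $C_d^{\mathrm{co}}$ be the secrecy capacity of $W_d$, divided by $d$, when a single encoder chooses the whole array. Clearly $C_d\leq C_d^{\mathrm{co}}$.

Whenever $(Y,Z)$ is produced by $W$ from $X=X_{\cK}$ and $(U,V)\to X\to(Y,Z)$ is a Markov chain, we write
\[
\Delta(V|U)=I(V;Y|U)-I(V;Z|U),
\]
omitting $U$ when it is constant.

\begin{definition}\label{def:Gamma}
Let $R^*=\sup\Delta(V_{\cK})$, where the supremum is over distributions $\prod_i p(v_i,x_i)$. For input distributions $p=(p_1,\dots,p_K)$ and non-empty $\cJ\subseteq\cK$, let
\begin{equation}\label{eq:Gamma}
\Gamma_{\cJ}(p)=\sup\left[I(V_{\cJ};Y|X_{\cJ^c},U_{\cJ})-I(V_{\cJ};Z|U_{\cJ})\right],
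\end{equation}
where the supremum is over independent triples $(U_i,V_i,X_i)$, $i\in\cK$, with $X_i\sim p_i$. Let $\Rout$ be the closure of the set of tuples $R\geq0$ for which there is a finitely valued random tuple $P$ of input distributions such that
\[
R(\cJ)\leq\EE\,\Gamma_{\cJ}(P)\quad\text{for all non-empty }\cJ\subseteq\cK.
\]
\end{definition}

The bracket in \eqref{eq:Gamma} is an instance of \eqref{eq:f}: take $Q=U_{\cJ}$, include $U_i$ in $V_i$ for $i\in\cJ$, and take $V_i=X_i$ for $i\notin\cJ$. So $\Rout$ is described by the inequalities of Theorem~\ref{thm:ckv}, with auxiliaries that may depend on $\cJ$. Constant auxiliaries show that $\Gamma_{\cJ}\geq0$, and conditioning on $U_{\cK}$ shows that $\Gamma_{\cK}\leq R^*$.

\begin{definition}\label{def:ln}
The receiver is less noisy for independent inputs if $\Delta(V_{\cK})\geq0$ for every distribution $\prod_i p(v_i,x_i)$.
\end{definition}

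For instance, this holds if $Z$ is a degraded version of $Y$. The next two lemmas are proved in Appendix~\ref{app}. A sum-rate statement close to the first part of Lemma~\ref{lem:single} is \cite[Theorem 4]{XWC}.

\begin{lemma}\label{lem:single}
The largest sum rate in $\Rin$ is $R^*$. If the receiver is less noisy for independent inputs, then $\Rout\subseteq\Rin$.
\end{lemma}

\begin{lemma}\label{lem:cont}
Let $\eta(\delta)=2a\delta+4H_b(\min\{\delta,1/2\})$, which is concave and non-decreasing on $[0,\infty)$.
\begin{enumerate}
\item If two distributions of $(U,V,X)$ are within total variation distance $\delta$, then their values of $\Delta(V|U)$ differ by at most $\eta(\delta)$.
\item $|\Gamma_{\cK}(p)-\Gamma_{\cK}(p')|\leq\eta\left(\sum_i\|p_i-p_i'\|\right)$.
\end{enumerate}
\end{lemma}

We also need three elementary facts. First, by the chain rule,
\begin{equation}\label{eq:cond}
|I(A;B|G,E)-I(A;B|G)|\leq H(E).
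\end{equation}
Second, let $\rho$ be the empirical distribution of $s$ samples, drawn with or without replacement from a sequence of type $p_i$. Each $\rho(x)$ has mean $p_i(x)$ and variance at most $p_i(x)/s$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sample}
\EE\|\rho-p_i\|\leq\tfrac12\sqrt{|\cX_i|/s}.
\end{equation}
Third, for $A=(A_1,\dots,A_K)$ define the total correlation $\TC(A|G)=\sum_iH(A_i|G)-H(A|G)$. By Pinsker's inequality, replacing the conditional distribution of $A$ given $G$ by the product of its marginals moves the distribution of $(G,A)$ by at most $\sqrt{\TC(A|G)}$ in total variation.

\section{Mutual information bound}\label{sec:bound}
This section shows that, over one window, arbitrarily dependent inputs do little better than independent single-letter inputs. We begin with the symmetry that interleaving provides.

Call a set $\cF$ of slots \emph{free for $(G,A)$} if $G$ determines $\Pi(s)$ for all $s\notin\cF$ and, given $(G,A)$, the restrictions of $\Pi_1,\dots,\Pi_K$ to $\cF$ are independent uniform bijections onto the respective sets of unused indices. Two properties follow.
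\begin{itemize}
\item[(F1)] Exchanging the values of $\Pi_i$ at two free slots, for all $i$ in any chosen set of rows, preserves the distribution of $(G,A,\Pi)$.
\item[(F2)] Given $G$ and the values of $\Pi$ at some free slots, the rest of $\Pi$ is independent of $A$. It may therefore be dropped from the conditioning in expressions that do not otherwise involve it.
\end{itemize}
The following is the pinning argument of \cite{Montanari,RT}, adapted to this setting.

\begin{lemma}\label{lem:pin}
Let $A=(A_{i,j})$ be an array whose $i$-th row has entries in $\mathcal{A}_i$, and put $\tA_{i,s}=A_{i,\Pi_i(s)}$ and $\tA_s=(\tA_{i,s})_{i\in\cK}$. If $t,s_1,\dots,s_L$ are distinct slots in a set that is free for $(G,A)$, then
\[
\sum_{\ell=0}^{L-1}\TC(\tA_t|G,\Pi,\tA_{s_1},\dots,\tA_{s_\ell})\leq\sum_{i\in\cK}\log|\mathcal{A}_i|.
\]
\end{lemma}
\begin{IEEEproof}
Write $D_\ell=(G,\Pi,\tA_{s_1},\dots,\tA_{s_\ell})$, and let the subscript $<i$ denote rows $1,\dots,i-1$. Then
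\[
\TC(\tA_t|D_\ell)=\sum_iI(\tA_{i,t};\tA_{<i,t}|D_\ell)
\stackrel{(a)}{=}\sum_iI(\tA_{i,t};\tA_{<i,s_{\ell+1}}|D_\ell)
\leq\sum_iI(\tA_{i,t};\tA_{s_{\ell+1}}|D_\ell),
\]
where $(a)$ applies (F1) to slots $t$ and $s_{\ell+1}$ in rows $1,\dots,i-1$. By the chain rule, the sum over $\ell$ of the $i$-th term is at most $H(\tA_{i,t})\leq\log|\mathcal{A}_i|$.
\end{IEEEproof}

\begin{lemma}\label{lem:main}
Let $(M,\bX)$ be independent of $\Pi$, with $M$ finitely valued. Suppose that the $i$-th row of $\bX$ has a fixed type $p_i$ for each $i\in\cK$, and let the distribution of $(M,\bX)$ be otherwise arbitrary. Then the outputs of $W_d$ satisfy
\[
I(M;Y^d|\Pi)-I(M;Z^d|\Pi)\leq d\,\Gamma_{\cK}(p)+O\left(d^{4/5}\log^{3/2}(2d)\right).
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
m=\lceil d^{2/5}\rceil,\quad r=\lceil d^{3/5}\rceil,\quad L=\lceil d^{4/5}\rceil,\quad k=3L,\quad\sigma=a\log(d+1).
\]
We may assume $k<d$, since this fails only for bounded $d$ and the left side is at most $ad$. The first $k$ slots are set aside for pinning.

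{\em Replacing one output at a time:}
For $k<t\leq d$ and $0\leq\ell\leq k$, let
\[
G_{t,\ell}=\left((\Pi(s),\tX_s)_{s\leq\ell},\ (\Pi(s),Y_s)_{k<s<t},\ (\Pi(s),Z_s)_{s>t}\right),
\]
and write $\Delta_t$ for $\Delta$ evaluated with the outputs $(Y_t,Z_t)$. For each $\ell$,
\begin{align}
I(M;Y^d|\Pi)-I(M;Z^d|\Pi)
&\stackrel{(a)}{\leq}I(M;\tX^k,Y_{k+1}^d|\Pi)-I(M;Z_{k+1}^d|\Pi)\nonumber\\
&\stackrel{(b)}{\leq}ka+I(M;\tX^\ell,Y_{k+1}^d|\Pi)-I(M;\tX^\ell,Z_{k+1}^d|\Pi)\nonumber\\
&\stackrel{(c)}{=}ka+\sum_{t=k+1}^d\Delta_t(M|G_{t,\ell},\Pi),\label{eq:telescope}
\end{align}
where $(a)$ is data processing; $(b)$ removes $k-\ell$ input tuples from the first term and adds $\ell$ to the second; and $(c)$ telescopes $I(M;\tX^\ell,Y_{k+1}^t,Z_{t+1}^d|\Pi)$ over $t$. Note that \eqref{eq:telescope} holds for any $0\leq\ell\leq k\leq d$ and does not use the assumption on types.

Fix $t$ and abbreviate $G_\ell=G_{t,\ell}$. Given $(M,\bX,\Pi)$, the distribution of $G_\ell$ does not depend on the values of $\Pi$ in
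\[
\cF_\ell=[\ell+1:k]\cup\{t\}.
\]
Hence $\cF_\ell$ is free for $(G_\ell,(M,\bX))$. We bound the average of $\Delta_t(M|G_\ell,\Pi)$ over $0\leq\ell<L$.

{\em Pinning the inputs:}
Let $\kappa_\ell=\TC(\tX_t|M,G_\ell,\Pi)$. Lemma~\ref{lem:pin}, with $G=(M,G_0)$, $A=\bX$ and slots $1,\dots,L$, gives
\begin{equation}\label{eq:kappa}
\frac1L\sum_{\ell<L}\kappa_\ell\leq\frac aL.
\end{equation}

{\em Pinning the posteriors:}
Fix $\ell<L$. Let $\beta_{i,j}$ be the conditional distribution of $X_{i,j}$ given $(M,G_\ell)$. By a fixed rule, round it to a distribution $B_{i,j}$ whose entries are multiples of $1/d$, so that $\|B_{i,j}-\beta_{i,j}\|\leq|\cX_i|/d$. The array $B$ is a function of $(M,G_\ell)$, and $B_{i,j}$ lies in a set of at most $(d+1)^{|\cX_i|}$ elements. Put $\tB_{i,s}=B_{i,\Pi_i(s)}$, and for $0\leq u<m$ let
\[
S_u=(\tB_k,\tB_{k-1},\dots,\tB_{k-u+1}),\qquad
\lambda_{\ell,u}=\TC(\tB_t|G_\ell,\Pi,S_u),
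\]
with $S_0$ empty. Lemma~\ref{lem:pin}, with $G=G_\ell$, $A=B$ and slots $k,k-1,\dots,k-m+1$, gives
\begin{equation}\label{eq:lambda}
\frac1m\sum_{u<m}\lambda_{\ell,u}\leq\frac\sigma m.
\end{equation}
Fix $u<m$ and write $S=S_u$. Since $S$ is a function of $(M,G_\ell,\Pi)$, the chain rule and data processing give
\begin{align}
\Delta_t(M|G_\ell,\Pi)&=\Delta_t(S|G_\ell,\Pi)+\Delta_t(M|G_\ell,\Pi,S)\nonumber\\
&\leq I(S;\tX_t|G_\ell,\Pi)+\Delta_t(M|G_\ell,\Pi,S).\label{eq:split}
\end{align}

{\em Cost of the second pinning:}
The variable $S$ depends on $t$, so the first term of \eqref{eq:split} is paid in every slot, and we must show that it is small. Let $h_j=H(\tX_t|G_j,\Pi)$ for $0\leq j\leq k$. This sequence is non-increasing and lies in $[0,a]$. The slots $\ell+1,\dots,\ell+r$ are all below $2L$, and the slots used by $S$ are all above $2L$. We have
\begin{align*}
m\sigma\geq H(S)&\geq I(S;\tX_{\ell+1}^{\ell+r}|G_\ell,\Pi)\\
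&\geq\sum_{j=\ell}^{\ell+r-1}\left[H(\tX_{j+1}|G_j,\Pi)-H(\tX_{j+1}|G_\ell,\Pi,S)\right]\\
&\stackrel{(d)}{=}\sum_{j=\ell}^{\ell+r-1}\left[h_j-H(\tX_t|G_\ell,\Pi,S)\right]\\
&\geq r\left[h_{\ell+r}-H(\tX_t|G_\ell,\Pi,S)\right],
\end{align*}
where $(d)$ exchanges slots $j+1$ and $t$ in all rows. This is allowed by (F1), since both slots lie in $\cF_j\subseteq\cF_\ell$ and the exchange does not alter $S$. Therefore
\begin{equation}\label{eq:cost}
I(S;\tX_t|G_\ell,\Pi)\leq\frac{m\sigma}r+h_\ell-h_{\ell+r},
\qquad\text{and}\qquad
\frac1L\sum_{\ell<L}(h_\ell-h_{\ell+r})\leq\frac{ra}L.
\end{equation}

{\em Identifying independent auxiliaries:}
Let $\Lambda=(G_\ell,\Pi(k-u+1),\dots,\Pi(k),S)$. By (F2),
\[
\Delta_t(M|G_\ell,\Pi,S)=\Delta_t(M|\Lambda,\Pi(t)),\quad
\kappa_\ell=\TC(\tX_t|M,\Lambda,\Pi(t)),\quad
\lambda_{\ell,u}=\TC(\tB_t|\Lambda,\Pi(t)).
\]
The set $\cF'=[\ell+1:k-u]\cup\{t\}$ has more than $L$ elements. It is free for $(\Lambda,(M,\bX))$, because $S$ does not involve the values of $\Pi$ in $\cF'$. In particular, given $\Lambda$, the indices $\Pi_1(t),\dots,\Pi_K(t)$ are independent of each other and of $(M,\bX)$. We now modify the joint distribution twice.
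\begin{itemize}
\item Given $(M,\Lambda,\Pi(t))$, the $i$-th marginal of $\tX_t$ is $\beta_{i,\Pi_i(t)}$. Draw the channel input from $\prod_i\tB_{i,t}$ instead. This moves the joint distribution of $(M,\Lambda,\Pi(t))$ and the input by at most $\sqrt{\kappa_\ell}+a/d$. The new input depends on $(M,\Lambda,\Pi(t))$ only through its function $\tB_t$. So after this change, $\Delta(M|\Lambda,\Pi(t))=\Delta(\tB_t|\Lambda,\Pi(t))$.
\item Next, replace the conditional distribution of $\tB_t$ given $(\Lambda,\Pi(t))$ by the product of its marginals, still drawing the input $X'$ from $\prod_i\tB_{i,t}$. This moves the joint distribution of $(\Lambda,\Pi(t),\tB_t,X')$ by at most $\sqrt{\lambda_{\ell,u}}$. The $i$-th marginal is the conditional distribution of $B_{i,j}$ given $\Lambda$, evaluated at $j=\Pi_i(t)$, so it does not depend on the other indices.
\end{itemize}
After both changes, the triples
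\[
(U_i,V_i,X_i)=(\Pi_i(t),\tB_{i,t},X_i'),\qquad i\in\cK,
\]
are conditionally independent given $\Lambda$. The conditional distribution of $X_i'$ given $\Lambda$ is $\hat p_i=\EE[\tB_{i,t}|\Lambda]$, which neither change affects. Definition~\ref{def:Gamma} and two uses of Lemma~\ref{lem:cont} give
\begin{equation}\label{eq:aux}
\Delta_t(M|G_\ell,\Pi,S)\leq\EE\,\Gamma_{\cK}(\hat p)+\eta\left(\sqrt{\kappa_\ell}+a/d\right)+\eta\left(\sqrt{\lambda_{\ell,u}}\right).
\end{equation}

{\em Matching the input distributions:}
Return to the original distribution, and let $\rho_i$ be the empirical distribution of $(\tX_{i,s})_{s\in\cF'}$. By (F1), the conditional distribution of $\tX_{i,t}$ given $\Lambda$ is $\EE[\rho_i|\Lambda]$. It also equals $\EE[\beta_{i,\Pi_i(t)}|\Lambda]$, which is within $|\cX_i|/d$ of $\hat p_i$. Unconditionally, $\rho_i$ comes from more than $L$ samples drawn without replacement from a row of type $p_i$. By convexity and \eqref{eq:sample},
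\[
\EE\sum_i\|\hat p_i-p_i\|\leq\frac ad+\sum_i\EE\|\rho_i-p_i\|\leq\frac{2a}{\sqrt L}.
\]
Lemma~\ref{lem:cont} and the concavity of $\eta$ then yield
\begin{equation}\label{eq:marg}
\EE\,\Gamma_{\cK}(\hat p)\leq\Gamma_{\cK}(p)+\eta(2a/\sqrt L).
\end{equation}

{\em Collecting the terms:}
Substitute \eqref{eq:cost}--\eqref{eq:marg} into \eqref{eq:split}, and average over $\ell<L$ and $u<m$. Using \eqref{eq:kappa}, \eqref{eq:lambda} and Jensen's inequality, we obtain
\[
\frac1L\sum_{\ell<L}\Delta_t(M|G_{t,\ell},\Pi)
\leq\Gamma_{\cK}(p)+\frac{m\sigma}r+\frac{ra}L+2\eta\left(\frac{2a}{\sqrt L}\right)+\eta\left(\sqrt{\frac\sigma m}\right).
\]
Each of the four error terms is $O(d^{-1/5}\log^{3/2}(2d))$. Finally, average \eqref{eq:telescope} over $\ell<L$, and use $\Gamma_{\cK}(p)\geq0$ and $ka=O(d^{4/5})$.
\end{IEEEproof}

\section{Joint secrecy capacity}\label{sec:main}
We can now state the main result. It supplies, under interleaving, a converse to Theorem~\ref{thm:ckv}.

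\begin{theorem}\label{thm:main}
There is a constant $c$, depending only on $a$, such that the following hold with $\epsilon_d=c\,d^{-1/5}\log^{3/2}(2d)$, for every finite-alphabet memoryless channel $W$ with $\sum_i|\cX_i|\leq a$ and every $d\geq1$.
\begin{enumerate}
\item $R^*\leq C_d\leq C_d^{\mathrm{co}}\leq R^*+\epsilon_d$.
\item $\Rin\subseteq\mathcal{C}_d\subseteq\Rout+[0,\epsilon_d]^K$.
\item If the receiver is less noisy for independent inputs, then $\Rin\subseteq\mathcal{C}_d\subseteq\Rin+[0,\epsilon_d]^K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
{\em Achievability:}
Take a distribution as in Theorem~\ref{thm:ckv}. Apply that theorem to $W_d$ with the same $Q$, giving each transmitter $d$ conditionally independent copies of $(V_i,X_i)$. For every value of $\Pi$, each mutual information in \eqref{eq:f} is multiplied by $d$. Hence $\Rin\subseteq\mathcal{C}_d$, and $C_d\geq R^*$ by Lemma~\ref{lem:single}.

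{\em Setting of the converse:}
For later use we allow windows of unequal lengths $d_1,\dots,d_n$, each with its own independent interleavers. Let $N=\sum_wd_w$, and let $\Pi_i$ now denote all the interleavers of transmitter $i$. Consider a sequence of codes with rates $R$ per slot whose error probability and leakage rate vanish. Fix a non-empty $\cJ\subseteq\cK$.

Let $P_w$ be the tuple of the $K$ types sent in window $w$, and let $T=(P_1,\dots,P_n)$. Then $H(T)\leq a\sum_w\log(d_w+1)$. Fano's inequality, joint secrecy and \eqref{eq:cond} give
\begin{align}
NR(\cJ)-o(N)&\leq I(M_{\cJ};Y^N|\Pi)-I(M_{\cJ};Z^N|\Pi)\nonumber\\
&\leq I(M_{\cJ};Y^N|\Pi,T)-I(M_{\cJ};Z^N|\Pi,T)+2H(T).\label{eq:fano}
\end{align}
We condition on a value of $T$ and suppress it from the notation. The transmitters remain independent, since each type is a function of one transmitter's codeword, and $\Pi$ remains independent of the messages and codewords.

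{\em Turning the other transmitters into memoryless noise:}
Let $\tX_{\cJ^c}^N$ be the interleaved codewords of the transmitters outside $\cJ$. The pair $(\Pi_{\cJ^c},\tX_{\cJ^c}^N)$ is independent of the messages, codewords and interleavers of $\cJ$, and it affects the outputs only through $\tX_{\cJ^c}^N$. Revealing $\tX_{\cJ^c}^N$ to the receiver and hiding $\Pi_{\cJ^c}$ from the eavesdropper therefore gives
\begin{equation}\label{eq:genie}
I(M_{\cJ};Y^N|\Pi)-I(M_{\cJ};Z^N|\Pi)\leq I(M_{\cJ};Y^N,\tX_{\cJ^c}^N|\Pi_{\cJ})-I(M_{\cJ};Z^N|\Pi_{\cJ}).
\end{equation}
For $i\notin\cJ$, the interleaved word in window $w$ is uniform on the type class of $P_{w,i}$, independently over $i$ and $w$. We generate it as follows. Draw an i.i.d.\ word from $P_{w,i}$, erase a uniformly chosen set of surplus occurrences of each over-represented letter, and fill the erased places with the missing letters in uniformly random order. The result is exchangeable and has the required type, so it is uniform on the type class. By \eqref{eq:sample}, the expected fraction of slots of window $w$ in which some word is altered is at most $a/\sqrt{d_w}$.

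Run the channel both on the actual words and with the i.i.d.\ words in their place, using the same outputs in unaltered slots. Let $E$ list the altered slots together with both full input tuples in each of them. A slot that is altered with probability $\delta$ contributes at most $H_b(\delta)+2a\delta\leq\eta(\delta)$ to $H(E)$. By concavity,
\[
H(E)\leq\sum_wd_w\,\eta(a/\sqrt{d_w}).
\]
Given $E$, the outputs in altered slots are independent of the messages, the interleavers and the other observations. So, once conditioned on $E$, each term on the right of \eqref{eq:genie} has the same value in the two runs. By \eqref{eq:cond}, passing to the i.i.d.\ words changes the right side of \eqref{eq:genie} by at most $4H(E)$.

{\em Reduction to one window:}
After this replacement, window $w$ is an interleaved version of a memoryless MAC with inputs $X_{\cJ}$, legitimate output $(Y,X_{\cJ^c})$ and eavesdropper output $Z$, in which $X_{\cJ^c}\sim\prod_{i\notin\cJ}P_{w,i}$ is part of the channel. For this MAC, the function $\Gamma$ of the full transmitter set, evaluated at the types in window $w$, is $\Gamma_{\cJ}(P_w)$.

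Let $\mathbf{Y}_w$ and $\mathbf{Z}_w$ be the two output blocks of window $w$, and let $\Pi_{\cJ,w}$ be its interleavers. Let $D_w$ consist of $\mathbf{Y}^{w-1}$, $\mathbf{Z}_{w+1}^n$ and the interleavers of $\cJ$ in all other windows. Telescoping as in \eqref{eq:telescope},
\begin{align*}
I(M_{\cJ};\mathbf{Y}^n|\Pi_{\cJ})-I(M_{\cJ};\mathbf{Z}^n|\Pi_{\cJ})
&=\sum_w\left[I(M_{\cJ};\mathbf{Y}_w|D_w,\Pi_{\cJ,w})-I(M_{\cJ};\mathbf{Z}_w|D_w,\Pi_{\cJ,w})\right]\\
&\stackrel{(a)}{\leq}\sum_w\left[d_w\Gamma_{\cJ}(P_w)+O\left(d_w^{4/5}\log^{3/2}(2d_w)\right)\right],
\end{align*}
where $(a)$ applies Lemma~\ref{lem:main} for each value of $D_w$. Its hypotheses hold because $\Pi_{\cJ,w}$ is independent of $D_w$, the messages and the codewords taken together.

{\em Outer bound:}
The contribution of window $w$ to the bounds on $H(T)$ and $H(E)$ is also $O(d_w^{4/5}\log^{3/2}(2d_w))$. Let $P$ equal $P_w$ with probability $d_w/N$, where $T$ is random again. The distribution of $P$ does not depend on $\cJ$. Averaging over $T$ and returning to \eqref{eq:fano}, we find, for a suitable $c$,
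\begin{equation}\label{eq:outer}
R(\cJ)\leq\EE\,\Gamma_{\cJ}(P)+\gamma\quad\text{for all non-empty }\cJ,
\qquad\text{where }\gamma=\frac1N\sum_wd_w\epsilon_{d_w}+o(1).
\end{equation}
Put $R_i'=\max\{R_i-\gamma,0\}$. For each $\cJ$, either $R'(\cJ)=0$ or $R'(\cJ)\leq R(\cJ)-\gamma$. Since $\Gamma_{\cJ}\geq0$, it follows that $R'\in\Rout$. Taking all $d_w=d$ and letting $N\to\infty$ proves part 2, as $\Rout$ is closed. Part 3 then follows from Lemma~\ref{lem:single}.

Independence of the transmitters was used only to deal with those outside $\cJ$. For $\cJ=\cK$ there are none, so \eqref{eq:outer} with $\cJ=\cK$ also holds for a single encoder. As $\Gamma_{\cK}\leq R^*$, this proves part 1.
\end{IEEEproof}

We now return to the channel $W$ itself and to the question about independent codebooks.

\begin{definition}\label{def:unaligned}
A random code of length $N$ for $W$ is unaligned with at most $n$ windows if the following holds conditionally on each value of some publicly known random variable. The $N$ slots are partitioned into at most $n$ windows, the $K$ stochastic encoders are drawn independently, and the distribution of each encoder is invariant under permutations of the slots within windows. The receiver and the eavesdropper know all the encoders.
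\end{definition}

The random code of \cite{CKV} is unaligned, with the level sets of its time-sharing sequence as windows. So is any choice of $K$ codes, whether linear, layered or multi-letter, whose coordinates are permuted independently and uniformly.

\begin{corollary}\label{cor:ensemble}
Suppose that a sequence of unaligned random codes with rates $R$ and $o(N)$ windows has vanishing expected error probability and vanishing expected leakage rate. Then $R\in\Rout$, and in particular $R(\cK)\leq R^*$. If the receiver is less noisy for independent inputs, then $R\in\Rin$.
\end{corollary}
\begin{IEEEproof}
We may assume optimal decoding. Applying independent uniform permutations, within windows, to the $K$ encoders does not change their joint distribution. Hence there is a realization of the public variable and the encoders for which the sum of error probability and leakage rate, averaged over these permutations, is at most its ensemble average. This realization is a code for interleaved windows, so \eqref{eq:outer} applies. Since $\epsilon_d=O(d^{-1/6})$, concavity gives $\frac1N\sum_wd_w\epsilon_{d_w}=O((n/N)^{1/6})\to0$. Thus $R\in\Rout$. The other claims follow from $\Gamma_{\cK}\leq R^*$ and Lemma~\ref{lem:single}.
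\end{IEEEproof}

\section{Gain from alignment}\label{sec:example}
In the terminology of \cite[Definitions 2 and 3]{CKV}, the list $\{1\},\{2\}$ has the compact form $\{1,2\},\emptyset$, and the two lists have the same presence vector. We give the first list to the receiver and the second to the eavesdropper, and we add a common observation that couples the inputs.

Specifically, let $K=2$ with binary inputs. In each slot a state, uniform on $\{1,2,3,4\}$, is included in both outputs. The rest of each output is as follows.
\begin{center}
\begin{tabular}{c|ccc}
state & $1$ & $2$ & $3$ or $4$\\ \hline
receiver & $X_1$ & $X_2$ & $X_1\oplus X_2$\\
eavesdropper & $(X_1,X_2)$ & nothing & $X_1\oplus X_2$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:example}
For this channel the following hold.
\begin{enumerate}
\item The receiver is less noisy for independent inputs, $R^*=0$, and $\Rin=\{(0,0)\}$.
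\item $C_1\geq1/8$. The sum rate $1/8$ also lies in the capacity region if $d$ is even and the permutations in Definition~\ref{def:Wd} are replaced by independent uniform cyclic shifts.
\item For every $d\geq1$,
\[
\frac1{4\sqrt d}-\frac2d\leq C_d\leq C_d^{\mathrm{co}}\leq\frac9{\sqrt d}.
\]
\end{enumerate}
\end{theorem}
Thus Theorem~\ref{thm:main} would be false with cyclic shifts in place of interleavers, and its error term cannot be improved to $o(d^{-1/2})$.

\begin{IEEEproof}
{\em Single-letter rates:}
For any joint input distribution, $H(Y)-H(Z)=\frac14I(X_1;X_2)$. Therefore
\begin{equation}\label{eq:exdelta}
\Delta(V|U)=\tfrac14\left[I(X_1;X_2|U)-I(X_1;X_2|U,V)\right].
\end{equation}
So $\Delta(V_1,V_2)=0$ for independent pairs $(V_i,X_i)$, and part 1 follows from Lemma~\ref{lem:single}.

For the lower bounds, we apply Theorem~\ref{thm:ckv} and Lemma~\ref{lem:single} to a whole window, viewed as one channel use. It then suffices to exhibit independent $V_1,V_2$ about which the receiver learns more than the eavesdropper.

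{\em Aligned codes:}
Let $d$ be even. Let $V_i$ consist of $d/2$ uniform bits, the $j$-th of which is placed at indices $j$ and $j+d/2$. Under any cyclic shifts, including none, slots $t$ and $t+d/2$ carry the same pair of bits, and the $d/2$ pairs are independent. From these two slots the receiver learns one bit if it sees the same linear form twice, which has probability $3/8$, and two bits otherwise. The eavesdropper learns two bits with probability $7/16$, none with probability $1/16$, and one otherwise. The means are $13/8$ and $11/8$, so the difference is $1/8$ per slot. This proves part 2.

{\em Upper bound at depth $d$:}
By \cite{CK}, $dC_d^{\mathrm{co}}$ is the maximum of $I(M;Y^d|\Pi)-I(M;Z^d|\Pi)$ over $(M,\bX)$. Apply \eqref{eq:telescope} with $a=4$ and $k=\lceil\sqrt d\rceil$. By \eqref{eq:exdelta}, its $t$-th summand is at most $\frac14\TC(\tX_t|G_{t,\ell},\Pi)$. By Lemma~\ref{lem:pin}, the average of this quantity over $\ell<k$ is at most $1/(2k)$. Hence $dC_d^{\mathrm{co}}\leq4k+d/(2k)\leq9\sqrt d$.

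{\em Lower bound at depth $d$:}
Let $k_1=\lceil d/2\rceil$ and $k_2=\lfloor d/2\rfloor$. Take $V_i$ uniform on $\mathbb{F}_2^{k_i}$, and let the $i$-th row of $\bX$ be $\mathsf{G}_iV_i$ for a binary $d\times k_i$ matrix $\mathsf{G}_i$. Given $\Pi$ and the states, each output block is a linear function of $(V_1,V_2)\in\mathbb{F}_2^d$. Its mutual information with $(V_1,V_2)$ is therefore an expected rank.

The number $\nu$ of bits seen by the eavesdropper is binomial with parameters $2d$ and $1/2$. Its expected rank is thus at most
\[
\EE\min\{d,\nu\}=d-\tfrac12\EE|\nu-d|=d-\frac d2\binom{2d}{d}4^{-d}\leq d-\frac{\sqrt d}4.
\]
For the receiver, draw the entries of $\mathsf{G}_1,\mathsf{G}_2$ independently and uniformly. Different slots use different rows of these matrices. A vector $(v_1,v_2)$ with both parts non-zero lies in the receiver's kernel with probability $2^{-d}$. If exactly one part is non-zero, the probability is $(\frac14+\frac34\cdot\frac12)^d=(5/8)^d$. The expected size of the kernel is therefore at most
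\[
2+(2^{k_1}+2^{k_2})(5/8)^d\leq2+\frac3{\sqrt2}\left(\frac{5\sqrt2}8\right)^d\leq4.
\]
By Jensen's inequality the receiver's expected rank is at least $d-2$, and this also holds for some fixed pair of matrices. Hence $dC_d\geq\sqrt d/4-2$.
\end{IEEEproof}

\appendices
\section{Properties of $R^*$ and $\Gamma_{\cJ}$}\label{app}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:single}]
Conditioning on $Q$ in \eqref{eq:f} shows that $f(\cK)\leq R^*$. Conversely, take any distribution $\prod_ip(v_i,x_i)$ with constant $Q$, and let $\cJ_0$ minimize $f$, so that $f(\cJ_0)\leq f(\emptyset)=0$. For $i\in\cJ_0$, replace $V_i$ by a constant while keeping the distribution of $X_i$. Call the new set function $f'$. For $\cJ$ disjoint from $\cJ_0$,
\begin{align*}
f'(\cJ)&=I(V_{\cJ};Y|V_{(\cJ\cup\cJ_0)^c})-I(V_{\cJ};Z)\\
&\stackrel{(a)}{\geq}I(V_{\cJ};Y|V_{(\cJ\cup\cJ_0)^c})-I(V_{\cJ};Z|V_{\cJ_0})
\stackrel{(b)}{=}f(\cJ\cup\cJ_0)-f(\cJ_0),
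\end{align*}
where $(a)$ uses the independence of the $V_i$ and $(b)$ is the chain rule. Since $f'(\cJ)=f'(\cJ\setminus\cJ_0)$ for every $\cJ$, we conclude that $f'\geq0$ and $f'(\cK)\geq f(\cK)$.

By Theorem~\ref{thm:ckv}, $f'$ is submodular. Hence $g(\cJ)=\min_{\mathcal{T}\supseteq\cJ}f'(\mathcal{T})$ is submodular and non-decreasing, with $g(\emptyset)=0$ and $g(\cK)=f'(\cK)$. The greedy point \cite{Edmonds} given by $R_i=g([1:i])-g([1:i-1])$ is non-negative and satisfies $R(\cJ)\leq g(\cJ)\leq f'(\cJ)$ for all $\cJ$. It lies in $\Rin$ and has sum rate $f'(\cK)\geq f(\cK)$. As $\Rin$ is compact, the first claim follows.

For the second claim, fix $\cJ$ and $p$, and let $\Delta'$ denote $\Delta$ with $Y$ replaced by $(Y,X_{\cJ^c})$. For independent triples as in \eqref{eq:Gamma}, the chain rule gives
\[
I(X_{\cJ};Y|X_{\cJ^c})-I(X_{\cJ};Z)=\Delta'(U_{\cJ})+\Delta'(V_{\cJ}|U_{\cJ})+\Delta'(X_{\cJ}|U_{\cJ},V_{\cJ}).
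\]
We have $\Delta'\geq\Delta$, and the inputs remain independent given $(U_{\cJ},V_{\cJ})$. So the first and third terms on the right are non-negative by Definition~\ref{def:ln}. The second term is the bracket in \eqref{eq:Gamma}. Thus $\Gamma_{\cJ}(p)\leq I(X_{\cJ};Y|X_{\cJ^c})-I(X_{\cJ};Z)$. Choosing $Q=P$ and $V_i=X_i$ in \eqref{eq:f} now gives $\EE\,\Gamma_{\cJ}(P)\leq f(\cJ)$ for all $\cJ$ at once, so $\Rout\subseteq\Rin$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cont}]
Let $\delta_0\leq\delta$ be the distance between the two distributions. They can be written as $(1-\delta_0)\mu_0+\delta_0\mu_1$ and $(1-\delta_0)\mu_0+\delta_0\mu_2$. Let $I_j\in[0,a]$ be the value of $I(V;Y|U)$ under $\mu_j$. Apply \eqref{eq:cond}, with $E$ indicating the mixture component. Under the $j$-th distribution, $j=1,2$, the value of $I(V;Y|U)$ is then within $H_b(\delta_0)$ of $(1-\delta_0)I_0+\delta_0I_j$. So the two values differ by at most $a\delta_0+2H_b(\delta_0)$. The same bound holds for $Z$, which proves part 1.

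For part 2, take independent triples $(U_i,V_i,X_i)$ with $X_i\sim p_i$. Independently for each $i$, generate $X_i'\sim p_i'$ from $X_i$ by a maximal coupling. The triples $(U_i,V_i,X_i')$ are independent, and their joint distribution is within $\sum_i\|p_i-p_i'\|$ of the original one. Apply part 1, take the supremum, and then exchange the roles of $p$ and $p'$.
\end{IEEEproof}

\end{document}
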